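\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Cost}{{\tt Cost}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Game theoretic motion planning with straight-line steering:\\
A short proof of a corrected iNash convergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Zhu, Otte, Chaudhari and Frazzoli that the limit points of their iNash-trajectory algorithm share the same costs and are Nash equilibria. The equilibrium claim is false as printed. We give a short, self-contained proof of a corrected version for straight-line steering, continuous vector costs, and exhaustive or oldest-first better responses. Equilibrium is with respect to weakly feasible deviations that improve every objective. The following are proven: (i) if the connection radii in dimension $d$ satisfy $r_k\to0$ and $\sum_k r_k^{d+1}=\infty$, then almost surely every limit point is an equilibrium, provided that the iterates converge, or there are at most two robots, or a random robot leads each round; (ii) the conclusion can fail for the usual radius $\gamma(\log k/k)^{1/d}$; (iii) it can fail for three robots playing in a fixed order.
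\end{abstract}

\section{Introduction}

When self-interested robots share a workspace, a joint plan is stable only if no robot gains by changing its own trajectory. The iNash-trajectory algorithm~\cite{ZOCF} searches for such a plan without forming the product of the state spaces. Each robot grows its own random graph, and the robots take turns switching to cheaper collision-free paths. The main result, Theorem~3.1 of~\cite{ZOCF}, states that all limit points of this process have the same costs and are Nash equilibria.

The hard step is to show that the graphs come to contain good paths. In~\cite{ZOCF} that step is deferred to the optimality proof for RRT$^*$ in~\cite[Theorem~38]{KF}, where a gap was later found~\cite{SJSFP}. We show that for the graphs used by iNash the gap cannot be filled: with the radius of~\cite{KF}, the theorem fails for a single robot without obstacles. The printed statement therefore has no proof, and what we prove is a corrected one.

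\emph{Contributions.} Our proof has two steps and quotes no result from motion planning or random graph theory. First, a greedy walk through the samples follows a given trajectory, and one expectation bound shows that it finishes when $\sum_k r_k^{d+1}=\infty$ in dimension $d$. Second, a profitable deviation from a limit point thus yields one fixed graph path, which the deviating robot cannot pass over forever.

We work with straight-line steering, the setting of the primitives in~\cite{ZOCF} and of the theorem invoked there. Responses are exhaustive, as the original proof assumes, or oldest-first. We exclude weakly feasible deviations that improve every objective, where the original proof reaches only strongly feasible ones. With the original order of play, the result covers convergent runs of any number of robots and all limit points for at most two robots. With a random lead in each round, it covers all limit points for any number of robots. Counterexamples show that the conditions on the radius, the order of play and the deviations cannot be dropped.

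\emph{Literature review.} The closest work is that of Solovey, Janson, Schmerling, Frazzoli and Pavone~\cite{SJSFP}. They observed that samples must arrive in the right order, and proved that RRT$^*$ is near-optimal with probability tending to one for the radius $\gamma(\log k/k)^{1/(d+1)}$ with $\gamma$ large. The exponent $1/(d+1)$ is theirs. It also marks the threshold for temporal connectivity of random geometric graphs with time-stamped edges~\cite{BDKLM}. Waiting for samples to hit successive targets, while noting that the nearest vertex lies in a free ball, is the method of the RRT completeness proof in~\cite{KSLBH}.

On the game side, we use the familiar fact that a sequence of strict improvements never repeats a strategy; see, e.g.,~\cite{MS}. The difference between two and three robots parallels block coordinate descent, where two blocks behave well~\cite{GS} and three may cycle~\cite{Powell}. Equilibria on fixed kinodynamic graphs are computed in~\cite{GTNS}, which leaves the passage to continuous trajectories to future work. We know of no earlier repair of the theorem of~\cite{ZOCF}.

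\section{Problem formulation}\label{sec:formulation}

Robot $i\in\{1,\dots,N\}$ has a bounded state set $\X_i\subset\real^{n_i}$ of positive volume, a closed constraint set $\X_i^F\subseteq\X_i$, an open goal set $\X_i^G$ and an initial state $x^{[i]}_{\rm init}\in\X_i^F$. We write $\B(x,r)$ for a closed ball.

Steering is along straight lines. The admissible displacements form a non-empty open cone $C_i\subseteq\real^{n_i}\setminus\{0\}$. A displacement $v\in C_i$ is traversed at a constant velocity $\nu_i(v)$, whose magnitude is a continuous function of $v/\|v\|$ lying between two positive constants. The dynamics are
\begin{align}
\dot x_i(t)=u_i(t)\in\overline{\nu_i(C_i)},\qquad u_i\text{ measurable}.\label{eq:dyn}
\end{align}
One example is motion at unit speed. Another is a holonomic robot with bounded speed and time as a state coordinate. Then $C_i=\{(s,w):\|w\|<s\}$ and $\nu_i(s,w)=(1,w/s)$, so the robot can slow down or wait.

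Let $\Sigma_i$ be the set of solutions $\sigma:[0,T_\sigma]\to\X_i^F$ of~\eqref{eq:dyn} from $x^{[i]}_{\rm init}$ to the closure of $\X_i^G$, held at their final state after time $T_\sigma$. Taking the closure retains limit points that stop on the boundary of the goal. Define
\begin{align*}
D(\sigma,\tau)\triangleq|T_\sigma-T_\tau|+\int_0^\infty\|\dot\sigma(t)-\dot\tau(t)\|\,dt,
\end{align*}
which dominates the uniform distance. No topology is specified in~\cite{ZOCF}. We allow any metric on $\Sigma_i$ whose convergence is implied by $D$-convergence and implies uniform convergence. The functional $\Cost:\Sigma_i\to\real^p_{\ge0}$ is assumed continuous in that metric. The choice $D$ admits both length and travel time as costs.

We write $a\preceq b$ if $a_\ell\le b_\ell$ for all $\ell$, and $a\prec b$ if $a_\ell<b_\ell$ for all $\ell$.\footnote{The symbol $\prec$ is not defined in~\cite{ZOCF}. Its other natural reading, $a\preceq b$ and $a\ne b$, agrees with ours for $p=1$ and makes the theorem false for $p=2$; see Section~\ref{sec:dev}.} For trajectories of two robots, $\sep(\sigma,\tau)$ is the least distance between their position coordinates at equal times. It is continuous under uniform convergence. The trajectories \emph{collide} if $\sep(\sigma,\tau)<\epsilon$, where $\epsilon>0$ is fixed.

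\begin{definition}[Equilibrium]\label{def:ne}
A profile $\bar\sigma\in\prod_i\Sigma_i$ is an equilibrium if no two of its trajectories collide and no robot $i$ has a trajectory $\sigma$ that is weakly feasible against $\bar\sigma^{[-i]}$, as defined below, with $\Cost(\sigma)\prec\Cost(\bar\sigma^{[i]})$.
\end{definition}

Here $-i$ stands for the other robots. This is the Nash equilibrium of~\cite[Definition~2.1]{ZOCF} whenever the collision-free deviations are all weakly feasible.

\subsection{Primitives}

\paragraph{Sampling} Samples of robot $i$ are uniform on $\X_i$. All random draws are independent.

\paragraph{Local steering} ${\tt Steer}(x,y)$ is the point of $\B(x,\eta)$ closest to $y$, where $\eta>0$ is fixed. A segment is \emph{free} if it lies in $\X_i^F$.

\paragraph{Candidates} A \emph{candidate} is a directed graph path from $x^{[i]}_{\rm init}$ to a vertex in $\X_i^G$ whose edges are free and have displacements in $C_i$. We identify it with its trajectory in $\Sigma_i$.

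\paragraph{Weakly feasible paths} A trajectory in $\Sigma_i$ is \emph{interior} if it stays in the interior of $\X_i^F$ and ends in $\X_i^G$. A trajectory is \emph{weakly feasible} against $\sigma^{[-i]}$ if it is a limit of interior trajectories $\tau$ with $\sep(\tau,\sigma^{[j]})>\epsilon$ for all $j\ne i$. This is the notion of~\cite{ZOCF} with the vanishing clearances taken positive.

\section{iNash-trajectory Algorithm}

This section recalls the algorithm, proves the corrected theorem, and compares the proof with earlier ones.

\subsection{Algorithm statement}

Robot $i$ starts with the single vertex $x^{[i]}_{\rm init}$ and holds no path. A robot without a path has infinite cost and obstructs nobody. Given deterministic radii $r_k\in[0,\eta]$, iteration $k=1,2,\dots$ has two stages.

\emph{Extend.} Each robot draws a sample $x$, finds the vertex $x_{\rm nearest}$ closest to it, and sets $x_{\rm new}={\tt Steer}(x_{\rm nearest},x)$. If the segment $[x_{\rm nearest},x_{\rm new}]$ is free, then $x_{\rm new}$ becomes a vertex. It receives an edge from each older vertex $y\in\B(x_{\rm new},r_k)$ for which $[y,x_{\rm new}]$ is free.

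\emph{Better response.} The robots take one turn each. A candidate is \emph{available} if it collides with no path currently held by another robot. It is \emph{improving} if its cost is $\prec$ the robot's current cost.\footnote{The proofs are unchanged if this test accepts every cost that is $\preceq$ and different from the current one.} The robot scans its candidates and adopts the first available improving one, if there is any.

Let $\sigma_k=(\sigma_k^{[i]})_i$ be the profile held at the end of iteration $k$. A \emph{limit point} is the limit in $\prod_i\Sigma_i$ of a subsequence of $(\sigma_k)$.

\subsection{Discussion}

The graph above is the acyclic one described in the text of~\cite{ZOCF}, whose pseudocode prints $x_{\rm nearest}$ in place of $y$. We let candidates end at any goal vertex, not only at a leaf. Thus a candidate remains one forever, as the original proof also requires. Three further choices matter.

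\emph{Radius.} We assume that
\begin{align}
r_k\to0,\qquad\sum_k r_k^{n_i+1}=\infty\quad\text{for every }i.\label{eq:radius}
\end{align}
The radius in~\cite{ZOCF} is
\begin{align}
r_k=\min\{\gamma(\log k/k)^{1/n},\eta\}.\label{eq:usual}
\end{align}
For any $\gamma>0$, it satisfies~\eqref{eq:radius} exactly when $n\ge1+\max_i n_i$. The symbol $n$ is left undefined in~\cite{ZOCF}, but the appeal to~\cite{KF} makes it the state dimension, which is too small by one.

\emph{Scanning.} The scanning order is unspecified in~\cite{ZOCF}, and we treat two kinds. It is \emph{exhaustive} if no available improving candidate remains after a turn. Scanning by increasing sum of cost components has this property, and inequality~(2) of~\cite{ZOCF} presupposes it. It is \emph{oldest-first} if candidates are scanned in order of creation, with ties broken arbitrarily.

\emph{Order of play.} The robots either use the \emph{fixed order} $1,\dots,N$ of~\cite{ZOCF}, or have a \emph{random lead}: at each iteration a uniformly random robot plays first and the others follow cyclically.

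\subsection{Analysis}

We begin with the approximation property of the graphs.

\begin{lemma}[Density]\label{lem:dense}
Assume~\eqref{eq:radius}. Almost surely, every interior trajectory of every robot is a $D$-limit of candidates.
\end{lemma}

\begin{proof}
Fix a robot, drop its index, and let $d$ be its dimension. Step controls with rational switching and final times, and values in a countable dense subset of $\nu(C)$, approximate every trajectory in $D$. Small perturbations of interior trajectories are interior. By countability, it suffices to fix an interior $\sigma$ with such a control and a rational $\delta>0$ with
\begin{align*}
\B(\sigma(t),3\delta)\subseteq\X^F\text{ for all }t,\qquad\B(\sigma(T_\sigma),\delta)\subseteq\X^G,
\end{align*}
and to find almost surely a candidate $\tau$ with $D(\tau,\sigma)\le\delta$.

Choose $\theta>0$ with $\theta T_\sigma\le\delta/2$. For each of the finitely many velocities $u$ of $\sigma$, the set
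\begin{align*}
W_u\triangleq\{v\in C:\ \tfrac12<\|v\|<1,\ \|\nu(v)-u\|<\theta\}
\end{align*}
is open and non-empty. Hence $c\triangleq\min_u\vol(W_u)/\vol(\X)>0$.

Grow a walk $\tau$ from $x_{\rm init}$, beginning at an iteration $K$. If $\tau$ currently ends at $y$ and has duration $t<T_\sigma$, append the $k$th sample exactly when it falls in the target
\begin{align*}
y+r_kW_{\dot\sigma(t)},
\end{align*}
where $\dot\sigma$ is the right derivative. The walk finishes once its duration is at least $T_\sigma$.

\emph{The walk stays close to $\sigma$.} We have $\|\dot\tau-\dot\sigma\|<\theta$ on every edge except those that straddle the end of a piece of $\sigma$. There is at most one such edge per piece, speeds are bounded, and each edge lasts $O(\sup_{k\ge K}r_k)$. So we can fix $K$ such that, whatever the samples, $\int_0^t\|\dot\tau-\dot\sigma\|\le\delta$ at every stage and $D(\tau,\sigma)\le\delta$ on finishing. We also require $r_k\le\delta$ for $k\ge K$.

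\emph{The walk lies in the graph.} Since $\|y-\sigma(t)\|\le\delta$, the ball $\B(y,2r_k)$ lies in $\X^F$. By induction, $y$ is a vertex. A sample $x$ in the target is within $r_k$ of $y$. Its nearest vertex is therefore within $r_k\le\eta$ of $x$, and lies in that ball. Thus $x_{\rm new}=x$, both segment tests succeed, and the edge $(y,x)$ is added. A finished walk ends in $\X^G$, so it is a candidate.

\emph{The walk finishes.} Let $q$ be the probability that it never does. At iteration $k$, given the past, an unfinished walk gains length at least $r_k/2$ with probability at least $cr_k^d$. Its length never exceeds ${\rm length}(\sigma)+\delta$. Taking expectations gives
\begin{align}
{\rm length}(\sigma)+\delta\ \ge\ \sum_{k\ge K}\frac{qc}{2}\,r_k^{d+1}.\label{eq:key}
\end{align}
By~\eqref{eq:radius}, $q=0$.
\end{proof}

\begin{theorem}[Asymptotic optimality]\label{thm:main}
In the setting of Section~\ref{sec:formulation}, assume~\eqref{eq:radius} and let scanning be exhaustive or oldest-first. Almost surely, there are vectors $\bar c^{[i]}\in\real^p_{\ge0}$ such that $\Cost(\bar\sigma^{[i]})=\bar c^{[i]}$ for every limit point $\bar\sigma$. Moreover, almost surely every limit point $\bar\sigma$ is an equilibrium in the sense of Definition~\ref{def:ne} in each of the following cases:
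\begin{itemize}
\item[(a)] $\sigma_k\to\bar\sigma$, or more generally $\sigma_{k-1}$ and $\sigma_k$ both tend to $\bar\sigma$ along some sequence of indices $k$;
\item[(b)] the order is fixed and $N\le2$;
\item[(c)] the lead is random.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that every robot eventually holds a path, since otherwise there is no limit point. Each component of $\Cost(\sigma_k^{[i]})$ is non-negative and non-increasing, so the vector converges to some $\bar c^{[i]}$. Continuity gives the first claim. Held paths never collide, so neither do the trajectories of a limit point $\bar\sigma$.

Suppose that robot $i$ has a weakly feasible deviation of cost $\prec\bar c^{[i]}$. By continuity, some interior trajectory $\tau$ satisfies
\begin{align}
\Cost(\tau)\prec\bar c^{[i]},\qquad\sep(\tau,\bar\sigma^{[j]})>\epsilon\quad(j\ne i).\label{eq:witness}
\end{align}
These conditions are open, so by Lemma~\ref{lem:dense} we may take $\tau$ to be a candidate. From its creation on, $\tau$ is improving both before and after every turn of robot $i$.

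\emph{The candidate $\tau$ is available at only finitely many turns.} Under exhaustive scanning it can never be available. Under oldest-first scanning, each turn at which it is available makes robot $i$ adopt a candidate created no later than $\tau$. There are finitely many of these, and none is adopted twice.

\emph{Yet $\tau$ is available at infinitely many turns.} By~\eqref{eq:witness}, it avoids the other robots in every profile close to $\bar\sigma$. In case (a), robot $i$ faces $\sigma^{[j]}_{k-1}$ or $\sigma^{[j]}_k$ for each $j\ne i$ at iteration $k$, and the claim follows.

For the other cases, call $k$ an \emph{opening} if $\tau$ exists by iteration $k$ and does not collide with $\sigma_k^{[-i]}$. There are infinitely many openings. Robot $i$ faces exactly $\sigma_k^{[-i]}$ if it plays last at iteration $k$ or first at iteration $k+1$. In case (b), one of these always happens. In case (c), robot $i$ leads after each opening with conditional probability $1/N$, so it misses $m$ successive openings with probability at most $(1-1/N)^m$. Hence, almost surely, if there are infinitely many openings then it leads after infinitely many of them. This holds for all candidates at once, because each is specified by the finite list of iterations that created its vertices, and there are countably many such lists.

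The contradiction shows that $\bar\sigma$ is an equilibrium.
\end{proof}

The dynamics enter this proof only through Lemma~\ref{lem:dense}. It thus applies to any dynamics and any growing finite sets of candidates for which the conclusion of that lemma holds. We establish that conclusion only for~\eqref{eq:dyn}.

\subsection{Comparison}

The argument in~\cite{ZOCF} approximates a deviation afresh at each iteration, against opponents that keep changing. For this it uses two classes of robust paths, two lemmas asserted uniformly over those classes, and the proof of~\cite[Theorem~38]{KF}. Fixing one candidate in~\eqref{eq:witness} removes the need for any uniformity.

The repair of the RRT$^*$ proof in~\cite{SJSFP} fixes the number of samples and assigns a time window to each ball in a chain. It then uses a completeness theorem for RRT to control steering, a union bound to fill the balls, and a second family of smaller balls to control length. The result concerns length, holds in probability, and needs a lower bound on $\gamma$ involving the optimal cost.

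Our walk has no deadline, so no windows or union bound are needed. It starts at the root, so no completeness theorem is needed. Its target moves with its tip, which controls velocity and hence every continuous cost. The probabilistic work reduces to~\eqref{eq:key}, and the conclusion is almost sure for every $\gamma>0$.

\section{Counterexamples}

The examples below explain the corrections and are not used in the proof of Theorem~\ref{thm:main}. In all of them the robots move at unit speed, the metric is $D$, and a social optimum exists, as~\cite{ZOCF} assumes.

\subsection{The radius}

Take one robot in $\X=\X^F=\B(0,3)\subset\real^d$ with $d\ge2$, $\|x_{\rm init}\|=1$ and $\eta=6$. The goal is any open neighborhood of the origin, and $\Cost(\sigma)=T_\sigma+2\|\sigma(T_\sigma)\|$. The segment $\sigma^*$ from $x_{\rm init}$ to the origin is interior and is the unique minimizer. It is therefore the only equilibrium.

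\begin{proposition}\label{prop:radius}
In this example, use the radius~\eqref{eq:usual} with any $\gamma>0$ and $0<n<d+1$, for instance $n=d$. Almost surely, limit points exist and none is an equilibrium.
\end{proposition}

\begin{proof}
Every sample becomes a vertex. Let $K\ge4$ be a power of two, and consider the block of samples with indices in $[K,2K)$. Edges entering them have length at most $r_K$. Any $L+1$ of them can form a directed path only in their order of arrival, and do so with probability at most $r_K^{dL}$. For $L=\lceil e^2Kr_K^d+2\log K\rceil$, the probability that some $L+1$ of them form a path is at most
\begin{align*}
\binom{K}{L+1}r_K^{dL}\le K\Big(\frac{eKr_K^d}{L}\Big)^L\le Ke^{-L}\le\frac1K.
\end{align*}
By the Borel--Cantelli lemma, almost surely each sufficiently late block adds at most $Lr_K=O(Kr_K^{d+1}+r_K\log K)$ to the length of any path. This is summable over powers of two, since $n<d+1$. So there are $\ell_K\to0$ such that, on every path, the edges created from iteration $K$ on have total length at most $\ell_K$.

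Every candidate is thus within $D$-distance $2\ell_K$ of one of finitely many paths. The candidates form a totally bounded subset of the complete space $(\Sigma_1,D)$, so limit points exist.

Almost surely no sample lies on $\sigma^*$. Candidates converging to $\sigma^*$ would then eventually avoid the first $K$ samples, and so have length at most $\ell_K$. This is impossible once $\ell_K<1$.
\end{proof}

The failure is not caused by our closing the goal set. If the goal contains $\B(0,1)$, then the held cost is at most $2$ under either scanning rule, and all limit points end in the open goal. The proposition makes no claim about RRT$^*$ itself, whose rewiring also uses edges from new vertices to old ones.

\subsection{The order of play}

\begin{proposition}\label{prop:order}
There is a planar instance with three robots in fixed order, continuous scalar costs, exhaustive scanning and radii satisfying~\eqref{eq:radius}, in which with positive probability some limit point is not an equilibrium.
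\end{proposition}

\begin{proof}
We arrange that robot 3 repeatedly frees a route for robot 2, and robot 1 blocks it before robot 2 can play.

\emph{Routes.} Let $\X_i=\X_i^F=\B(0,6)$, $\eta=12$ and $\epsilon=1$. Each goal is the open disc of radius $4.5$ about the origin. Use~\eqref{eq:usual} with $n=3$ and $\gamma$ so large that $r_2=\eta$. Consider these straight routes:
\begin{center}\small
\begin{tabular}{|c|c|l|}
\hline
Robot & Start & Routes and their endpoints\\\hline
1 & $(-5,0)$ & $a$: $(-0.6,0)$, \ $a'$: $(-4,0)$\\
2 & $(0,5)$ & $z$: $(0,0)$, \ $z'$: $(0,4)$\\
3 & $(5,0)$ & $b$: $(0,0)$, \ $b'$: $(4,0)$, \ $b''$: $(0.6,0)$\\\hline
\end{tabular}
\end{center}
A path \emph{follows} a route if their $D$-distance is at most $\rho_0=1/20$. Paths of different robots that follow routes collide exactly for the pairs $(a,b)$, $(z,a)$, $(z,b)$ and $(z,b'')$.

Since $r_1=0$, each robot has at most one candidate at iteration 2, the edge to its second sample. Condition on the event, of positive probability, that these edges are within $1/100$ of $a'$, $z'$ and $b$. All three are adopted.

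\emph{Phases.} For a route $w$ of robot 1 or 3, let $\Delta_w(k)$ be its $D$-distance to the closest candidate at iteration $k$. This does not depend on the costs. Almost surely it is positive, and it tends to zero by Lemma~\ref{lem:dense}. Starting from $K_0=2$, choose alternately constants $0<\rho_m<\rho_{m-1}/2$ and $K_m>K_{m-1}$, for $m\ge1$, so that each of
\begin{align}
\min_w\Delta_w(K_{m-1})>2\rho_m,\qquad\max_w\Delta_w(K_m)\le\rho_m\label{eq:phase}
\end{align}
fails with conditional probability at most $2^{-m-2}$. With conditional probability at least $1/2$ they all hold, which we now assume. Phase $m$ consists of the iterations in $(K_{m-1},K_m]$.

\emph{Costs.} Give the five routes the prices $c_0(w)=1$. Obtain $c_m$ from $c_{m-1}$ by lowering one price to $2^{-m}$, taking the routes cyclically in the order $a,b',b'',a',b$. A path at distance $s\in[2\rho_{m+1},\rho_m]$ from $w$ costs $c_m(w)$. Interpolate linearly in $s$ between these intervals, assign cost $0$ at $s=0$, and assign cost $1$ to paths that follow no route. These costs are continuous. By~\eqref{eq:phase}, no candidate following $w$ costs less than $c_m(w)$ during phase $m$, and one costs exactly that by the end of the phase.

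Robot 2 has cost $\min\{D(\cdot,z),\,1/100+D(\cdot,z')\}$. Every path it adopts therefore follows $z$ or $z'$.

\emph{Play.} Each cycle of five phases starts with robots 1 and 3 following $a'$ and $b$, and runs as follows.
\begin{enumerate}
\item Route $a$ becomes cheapest for robot 1, but $b$ blocks it.
\item Robot 3 switches to $b'$ at some iteration $k$. Robot 1 switches to $a$ in the first turn of iteration $k+1$.
\item Robot 3 switches to $b''$.
\item Robot 1 returns to $a'$.
\item Robot 3 returns to $b$.
\end{enumerate}
At every turn of robot 2 after iteration 2, one of $a,b,b''$ is in use. Hence it never follows $z$, and its paths converge to $z'$. The costs of robots 1 and 3 tend to zero. So the profiles $\sigma_k$ in step 2 converge to $(a',z',b')$. There, robot 2 can lower its cost from $1/100$ to $0$ with the weakly feasible route $z$.
\end{proof}

\subsection{The deviations}\label{sec:dev}

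Take one robot in a disc $\X$, starting outside its goal. Use~\eqref{eq:usual} with $n=3$ and $r_2=\eta\ge{\rm diam}\,\X$.

\emph{Weak feasibility cannot be replaced by feasibility.} Let $\X^F$ be two disjoint closed discs, both meeting the goal, joined by a segment. The robot starts inside the first disc and off the line of that segment. The cost is a continuous function of the final state, equal to $1$ on the first disc and $0$ on the second. Almost surely no vertex lies on the line, so no edge leaves the first disc. The robot keeps its first path forever, although a trajectory of cost $0$ exists.

\emph{Deviations that improve only some objectives cannot be excluded.} Let $\X^F=\X$. Inside the goal, take a closed disc $B$ and a point $g$ at distance more than $1$ from $B$. A trajectory ending at $y$ costs
\begin{align*}
\big({\rm dist}(y,B\cup\{g\}),\ \min\{1,\|y-g\|\}\big).
\end{align*}
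With positive probability the first path ends in $B$ and costs $(0,1)$. Almost surely $g$ is never a vertex, so this path is kept under either improvement test. Yet a trajectory ending at $g$ costs $(0,0)$.

\section{Conclusions}

For straight-line steering with exhaustive or oldest-first responses, the corrected iNash theorem follows from one greedy walk and one fixed deviating path. It concerns weakly feasible deviations that improve every objective, and it needs the radius exponent $1/d$ lowered to $1/(d+1)$. To cover every limit point for three or more robots, the order of play must also change, and a random lead suffices. We have not treated arbitrary scanning orders or proved the density lemma for general nonlinear dynamics.

\end{document}
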